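# Weight Sharing Identifies Counterfactuals in Overparameterised Conditional VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional VAEs predict how a cell would have responded to a treatment by encoding it, swapping the condition label and decoding. They are trained on unpaired data, with a penalty that makes the code independent of the condition. The guarantee of Foster et al. (2022) for this procedure needs linear decoders and an asymmetric, non-Gaussian latent distribution. We prove that the procedure is valid for deep GELU decoders, because their weights are shared between conditions. For almost every injective true decoder, the fitted decoder may have any widths and weights, and any latent dimension below the width $n_*$ of the narrowest true layer. Under any one of three side conditions, every aligned model that fits the data has the correct counterfactuals. Gaussian latents are covered, and neither the fitted code nor the fitted decoder need be identifiable. The conclusion fails at latent dimension $n_*+2$, with one extra layer, or without weight sharing. If the condition enters after the first hidden layer, the true latent may also depend on the condition, and no such model that fits the data can over-correct.

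## 1 Introduction

Sequencing a cell destroys it, so treated and untreated measurements are never paired. A common remedy is to train a conditional VAE (CVAE; Sohn et al., 2015) whose code has the same distribution in every condition. A cell is then encoded under its own condition and decoded under another. This is how trVAE (Lotfollahi et al., 2019) and CoMP (Foster et al., 2022) predict perturbation responses and remove batch effects.

It is not clear why this should work. Composing the true correspondence between conditions with any measure-preserving map gives another correspondence with the same marginals. Foster et al. exclude these alternatives when the decoders are linear and the latent is a linear mixture of independent non-Gaussian sources without symmetries. They give a counterexample for Gaussian latents, and leave open the case of the MLP decoders used in practice. They also warn that alignment may erase real differences between batches.

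There is a further difficulty. The latent dimension is unknown and is usually set generously. The spare coordinates can hold arbitrary nonlinear functions of the data, so the usual strategy of identifying the code up to an affine map is unavailable. With a separate decoder for each condition, two spare coordinates already make counterfactuals non-identifiable for every smooth latent density (Proposition 3).

We show that the standard architecture supplies the missing constraint. A condition label appended to the input of a layer changes only biases. Such a network cannot switch exactly between two computations unless it spends latent coordinates on the switch. We prove that producing a spurious correspondence, other than by translations and point reflections, takes as many latent coordinates as the narrowest true layer has neurons.

This gives counterfactual identifiability (Theorem 2), with a bound on the latent dimension that is sharp to within two. It also gives an architecture for which over-correction is impossible (Theorem 4) and the predictions are consistent whatever prior is used (Corollary 5).

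## 2 Background

### 2.1 Conditional decoders

Let $\Phi$ be the standard normal distribution function and $\sigma(t)=t\Phi(t)$ the GELU activation (Hendrycks & Gimpel, 2016). There are finitely many conditions $c$, with probabilities $p(c)>0$. A *shared decoder* with $L\ge1$ hidden layers is a family of maps $F_c:\mathbb R^d\to\mathbb R^D$ given by

$$a^1=W_1z+b_{1,c},\qquad a^{\ell+1}=W_{\ell+1}\sigma(a^\ell)+b_{\ell+1,c},\qquad F_c(z)=a^{L+1}.$$

Only the biases depend on $c$. Appending a one-hot label or an embedding of $c$ to the inputs of any of the layers gives this form. The decoder is *late-conditioned* if $b_{1,c}$ does not depend on $c$. We write $n_\ell$ for the dimension of $a^\ell$, and set

$$n_*=\min(n_1,\dots,n_L,D).$$

### 2.2 Counterfactual inference

In condition $c$, the data are generated by

$$z\sim r_c,\qquad x=F_c(z)+s_c\varepsilon,\qquad \varepsilon\sim N(0,I),\quad s_c\ge0.$$

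Abduction, action and prediction (Pearl, 2009) give the counterfactual from $c$ to $c'$. It is the conditional law of the second entry given the first in

$$\big(F_c(z)+s_c\varepsilon,\ F_{c'}(z)+s_{c'}\varepsilon'\big),\qquad z\sim r_c,\tag{1}$$

where $z,\varepsilon,\varepsilon'$ are independent.

**Assumption 1.** We have $2\le d<n_*$, each $r_c$ has a Lebesgue density, and each $F_c$ is injective. The parameters satisfy the genericity conditions of Appendix A.

The genericity conditions exclude only the zeros of finitely many nonzero polynomials. Injectivity also holds for almost all parameters when $n_*>2d$.

A *fitted model* consists of a shared decoder $G_c:\mathbb R^m\to\mathbb R^D$ with $L$ hidden layers, noise scales $s'_c\ge0$, and laws $q_c$ for its code $u\in\mathbb R^m$. Its widths and parameters are arbitrary, and the $q_c$ may be singular. Shallower decoders are included, because $\sigma(t)-\sigma(-t)=t$. The model *fits the data* if it reproduces the law of $x$ in every condition. Its counterfactuals are *correct* if it reproduces the law (1).

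## 3 The constraint $u\perp c$

A fitted model is *aligned* if all the $q_c$ are equal. Let $q_{\neg c}$ be the law of the code given that the condition is not $c$, and define the misalignment

$$\mathcal M(q)=\sum_c p(c)\,\mathrm{KL}[q_c\,\|\,q_{\neg c}].$$

The expected CoMP penalty is an upper bound on $\mathcal M(q)$ (Foster et al., 2022, Theorem 1).

One spare coordinate is enough to make such a constraint necessary. Suppose that $z\perp c$, and take $u=(z,v)$, where $v$ is the first coordinate of $F_c(z)$ minus its mean $\mu_c$. Let the decoder return $v+\mu_c$ in that coordinate and agree with $F_c$ in the others. This model fits the data, and its codes have the same mean in all conditions. Yet it predicts the same effect on the first gene for every cell. Weight sharing with matched means is therefore insufficient.

Even aligned codes are far from unique. One can append any function of $z$ to the code, or store the output of a neuron that does not depend on $c$ and delete that neuron from the decoder. The results below hold despite this freedom.

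## 4 Theory

### 4.1 Counterfactual identifiability

**Theorem 2.** *Let Assumption 1 hold, with $r_c=r$ for all $c$. Consider an aligned model with latent dimension $m<n_*$ and code law $q$ that fits the data. Its counterfactuals are correct if any one of the following holds.*

*(a) The true and fitted decoders are late-conditioned.*

*(b) The code comes from a continuous encoder, in the following sense. The density $r$ is positive on a connected open set $O$ and zero elsewhere. The law $q$ is that of $e(z,\xi)$, where $z\sim r$, $\xi$ is an independent standard Gaussian vector, $e$ is continuous, and $G_0(e(z,\xi))=F_0(z)$ for a reference condition $0$. In addition, either $r$ has no centre of symmetry, or $F_0(z)-F_0(-z)$ is unbounded on $O$.*

*(c) The law $q$ has a density on $\mathbb R^m$.*

Cases (a) and (c) allow every density $r$. Case (b) allows a Gaussian $r$ whenever the bias-free ReLU network with the true weights is not an even function, since $F_0$ differs from that homogeneous network by a bounded amount.

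The proof is in Appendices B to D and has two steps. First, a transcendence inequality shows that, along the set of codes, the neurons of all the networks involved satisfy at most $m-d$ independent linear relations beyond outright coincidences. Second, weight sharing constrains the difference between two conditions. At the output this gives at least $n_*$ constraints. We carry them down through the layers, and show that each constraint lost uses up one linear relation. At least $n_*-(m-d)\ge d+1$ constraints reach the first layer, where they determine the correspondence up to a translation or point reflection.

The next result shows that the main hypotheses cannot be dropped.

**Proposition 3.** *Let Assumption 1 hold with two conditions and a common density $r$ that is smooth and positive on some ball. In each of the following settings, some aligned model fits the data and has incorrect counterfactuals:*

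1. *$m=n_*+2$;*
2. *$m=d+2$, with $L+1$ hidden layers;*
3. *$m=d+2$, with separate weights for the two conditions;*
4. *$m=3d+3$, with none of (a), (b), (c) imposed.*

*In the first three settings, the code is a continuous function of $z$.*

The constructions are in Appendix E.

### 4.2 Over-correction and consistency

Batches often contain different proportions of cell types, so that $r_c$ depends on $c$. Late conditioning handles this with no assumption relating the $r_c$.

**Theorem 4.** *Let Assumption 1 hold. Suppose that the true and fitted decoders are late-conditioned, that $m<n_*$, and that the model fits the data. Then there is a single measurable map $\psi:\mathbb R^m\to\mathbb R^d$ such that, for every $c$ and $u\sim q_c$,*

$$\psi(u)\sim r_c\qquad\text{and}\qquad G_c(u)=F_c(\psi(u))\quad\text{almost surely}.$$

*Consequently $\mathcal M(q)\ge\mathcal M(r)$, and the counterfactuals from $c$ to $c'$ are correct whenever $q_c\ll q_{c'}$.*

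Thus the true model minimises misalignment among these models. None of them can merge cells whose true latents differ. With two conditions, any finite value of $\mathcal M(q)$ already certifies the counterfactuals.

Because the theorem requires no regularity of the $q_c$, it passes to limits of approximate fits.

**Corollary 5.** *Let Assumption 1 hold with conditions $0,1$, no observation noise and a late-conditioned decoder. Let $G^{(k)}$ be late-conditioned decoders with a fixed architecture, $m<n_*$ and bounded parameters, paired with arbitrary stochastic encoders. In condition $c$, draw $z\sim r_c$ and let $u$ be the $k$-th encoder's code for $F_c(z)$, with law $q^{(k)}_c$. Suppose that $\mathbb E\|u\|^2$ and $\mathcal M(q^{(k)})$ stay bounded, and that the reconstruction error tends to zero in probability in both conditions. Then*

$$G^{(k)}_{1-c}(u)-F_{1-c}(z)\to0\quad\text{in probability}.$$

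The prior used in training plays no role, so it may be misspecified.

### 4.3 Scope of the assumptions

The fitted decoder may be arbitrarily wide, but it must be no deeper than the true one. The true decoder is assumed to be a finite GELU network, and Corollary 5 gives no rate. The values $m=n_*$ and $m=n_*+1$ are not settled.

The activation matters to the proof. For $\tanh$, the single equation $\tanh u_2=\frac12\tanh u_1$ makes every $\tanh(u_2+\beta)$ an affine function of some $\tanh(u_1+\beta')$. One spare coordinate then creates infinitely many relations. We make no claim for $\tanh$, or for the leaky ReLU used in the experiments of Foster et al.

## 5 Discussion & Related Work

**Counterfactual inference.** Counterfactuals are known to be identifiable for monotone mechanisms (Nasr-Esfahany et al., 2023), for optimal transport maps (Ribeiro et al., 2025), and with sufficiently informative covariates (Nasr-Esfahany et al., 2023; Braun et al., 2026). Foster et al. (2022) use asymmetry of the latent law, with an unrelated linear decoder in each condition. Their Gaussian counterexample rotates one of these decoders, which changes its weights. Theorem 2 concerns a different class of decoders and uses the architecture itself as the identifying restriction.

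**Data integration.** Shrestha et al. (2026) identify a map between domains from a structural condition and one aligned pair. Syrota et al. (2026) identify alignments that preserve a pullback metric, provided the distribution breaks its symmetries. We use neither pairs nor a preserved metric, and Theorem 4 allows the distributions to differ. Galanti et al. (2018) hypothesised that unpaired translation succeeds when the network has minimal depth. Theorem 2 and the second part of Proposition 3 establish a form of this for shared decoders.

**Identifiable networks.** Fefferman (1994) and Vlačić & Bölcskei (2021) recover networks from their input–output maps. With unobserved inputs, Kivva et al. (2022) identify latents up to an affine map for Gaussian mixture priors and piecewise affine decoders, and Ahuja et al. (2023) do so for polynomial decoders. Such results concern one condition at a time. They do not tie conditions together when the latent law is symmetric or the code has spare coordinates.

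**Proof techniques.** Lemma 6 is an inequality of Ax–Schanuel type. We prove it by the method of Ax (1971); Blázquez-Sanz et al. (2021) give a general theory of such inequalities. Its last step is Liouville's argument that $\Phi$ is not elementary. Treating such an inequality as a budget for relations follows the predimension arguments of Hrushovski and Zilber (see Zilber, 2005).

**Conclusion.** Alignment and weight sharing together identify counterfactuals in overparameterised CVAEs, although neither does so alone. The latent dimension they tolerate is governed by the narrowest layer of the true decoder.

## A Genericity conditions

Write $w_j$ for the rows of $W_1$. We require the following of the true decoder only.

- **(G1)** Every square submatrix of every $W_\ell$ is invertible, and $W_{L+1}\cdots W_1\ne0$.
- **(G2)** Let $2\le\ell\le L$, and let $K\subset\mathbb R^{n_\ell}\times\mathbb R^{n_\ell}$ be spanned by vectors with entries in $\{0,\pm1\}$. Then $(\alpha,\beta)\mapsto(W_\ell^\top\alpha,W_\ell^\top\beta)$ has rank at least $\min(\dim K,n_{\ell-1})$ on $K$.
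- **(G3)** Let $J$ be a set of $d+1$ row indices and $\pi:J\to\{1,\dots,n_1\}$ an injection. If $\sum_{J}\lambda_jw_j=\sum_J\pm\lambda_jw_{\pi(j)}=0$ for some signs and some $\lambda\ne0$, then $\pi(j)=j$ for all $j\in J$.
- **(G4)** In each condition, no $d+1$ coordinates of $a^1$ vanish at a common point.

Each condition holds outside the zeros of a nonzero polynomial. This is immediate for (G1) and (G4).

For (G2) there are finitely many $K$, so it suffices to find one suitable matrix for each. Choose its columns in turn. While the kernel on $K$ contains some $(\alpha,\beta)\ne0$, a column that is not orthogonal to both $\alpha$ and $\beta$ shrinks that kernel.

For (G3), let $M_I$ be the maximal minor of $W_1$ on the rows $I$. By Cramer's rule and (G1), the hypothesis gives

$$M_{J\setminus i}^2\,M_{\pi(J\setminus j)}^2=M_{J\setminus j}^2\,M_{\pi(J\setminus i)}^2\qquad(i\ne j).$$

Minors on different row sets are non-proportional irreducible polynomials. These equations therefore hold identically only if $\pi(J\setminus i)=J\setminus i$ for all $i$, which forces $\pi$ to be the identity.

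Finally, suppose $n_*>2d$. Almost sure injectivity follows layer by layer from the dimension count of Sontag (2002). If the preceding layers are injective, the parameters of layer $\ell$ that merge a given pair $z\ne z'$ form an analytic set of codimension at least $n_\ell$. The pairs form a set of dimension $2d<n_\ell$, so the parameters that merge some pair form a null set.

## B Counting relations between neurons

Throughout, $Y$ is a connected real-analytic manifold and functions on $Y$ are analytic. The *rank* of a tuple of functions is the largest rank of its Jacobian.

**Lemma 6.** *Let $f$ be a finite tuple of functions on $Y$. Let $a_1,\dots,a_M$ be nonconstant functions that are distinct up to sign. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(f,a_1,\dots,a_M,\Phi(a_1),\dots,\Phi(a_M)\big)\ge M+\operatorname{rank}f.$$

*Proof.* Work on a coordinate ball. Let $\mathbb K$ be the fraction field of its complex-valued real-analytic functions, and $\Omega$ the space of Kähler differentials of $\mathbb K$ over $\mathbb C$. Functions are algebraically independent exactly when their differentials in $\Omega$ are $\mathbb K$-linearly independent.

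Put $Q_k=a_k^2/2$, $E_k=\Phi'(a_k)$ and $P_k=\Phi(a_k)$, and define

$$\omega_k=\frac{\mathrm dE_k}{E_k}+\mathrm dQ_k,\qquad\theta_k=\mathrm dP_k-E_k\,\mathrm da_k-P_k\,\omega_k.$$

Contraction with any coordinate derivation kills both forms. Direct computation gives $\mathrm d\omega_k=0$ and $\mathrm d\theta_k=\omega_k\wedge\theta_k$. By Cartan's formula, the coordinate Lie derivatives kill them too.

For forms killed by these Lie derivatives, independence over $\mathbb C$ implies independence over $\mathbb K$. Indeed, take a shortest $\mathbb K$-linear relation with one coefficient equal to $1$. Its Lie derivatives are shorter relations, so all its coefficients are constant.

Let $H$ be the $\mathbb C$-span of the $\omega_k$. We claim that the $\theta_k$ are $\mathbb C$-independent modulo $H$. Suppose instead that

$$\sum_{k\in I}c_k\theta_k=\eta\in H,\tag{2}$$

with all $c_k\ne0$ and $I$ nonempty and minimal, say $1\in I$. Applying $\mathrm d$ and eliminating $\theta_1$ gives

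$$\sum_{k\in I\setminus1}c_k(\omega_k-\omega_1)\wedge\theta_k+\omega_1\wedge\eta=0.$$

By minimality, a basis of $H$ and the $\theta_k$ with $k\in I\setminus1$ are together independent over $\mathbb C$, hence over $\mathbb K$. So $\omega_k=\omega_1$ for $k\in I$, and $\omega_1\wedge\eta=0$.

For nonconstant $g$, the function $e^g$ is transcendental over $\mathbb C(g)$. It follows that $\omega_1\ne0$, so $\eta=c'\omega_1$ with $c'\in\mathbb C$. It also follows that $Q_k-Q_1$ is constant for $k\in I$. Writing $Q=Q_1$, we get $a_k^2=2Q+\gamma_k$ and $E_k=\tau_kE_1$, where the constants $\gamma_k$ are distinct and $\tau_k>0$.

Set $g=(c'+\sum_Ic_kP_k)/E_1$. Then (2) becomes $\mathrm dg=g\,\mathrm dQ+\sum_Ic_k\tau_k\,\mathrm da_k$. Hence $g$ is algebraic over $\mathbb C(Q)$ and

$$\frac{\mathrm dg}{\mathrm dQ}-g=\sum_{k\in I}\frac{c_k\tau_k}{a_k}.$$

This derivation commutes with traces and Galois automorphisms. Taking a normalised trace, we may assume that $g\in\mathbb C(Q)(a_k:k\in I)$. The Galois group of this field changes the signs of the $a_k$ independently, because the $\gamma_k$ are distinct. Projecting onto the component $\mathbb C(Q)\,a_1^{-1}$ gives a rational function $R(Q)$ with

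$$R'-R-\frac{R}{2Q}=c_1\ne0.$$

A pole of $R$ at a nonzero point would give a pole on the left. If $R$ has order $n$ at $0$, the left side has order $n-1$, because $n\ne\frac12$. So $n=1$, and $R$ is a nonconstant polynomial. The left side then has degree $\deg R\ge1$, a contradiction. This proves the claim.

Let $Z$ be the $\mathbb K$-span of the differentials of $f$, the $a_k$ and the $P_k$. On $Z+\mathbb KH$, contraction with the coordinate derivations has rank at least $\operatorname{rank}f$. Its kernel contains $H$ and the $\theta_k$, so has dimension at least $\dim H+M$. Hence $\dim Z\ge M+\operatorname{rank}f$. ∎

Write $\sigma(t)=t/2+\rho(t)$, where $\rho(t)=t(\Phi(t)-\frac12)$ is even. From now on a *neuron* means a hidden pre-activation, viewed as a function on $Y$.

Repeatedly substituting $\sigma(t)=t/2+\rho(t)$ expresses each coordinate of $a^{\ell+1}$ as an affine combination of the input and of $\rho(a^1),\dots,\rho(a^\ell)$. We call this its *expansion*. Apart from the constant term, the coefficients depend only on the weights. The coefficients of $\rho(a^\ell)$ form the corresponding row of $W_{\ell+1}$.

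**Lemma 7.** *Let $f=(f_1,\dots,f_n)$. Let $\mathcal A$ be a finite set of nonconstant functions, taken up to sign, each in the span of $1$, $f$ and $\rho(\mathcal A)$. Then the space of relations*

$$\mathcal R=\Big\{(\alpha,\beta)\in\mathbb R^n\times\mathbb R^{\mathcal A}:\ \alpha\cdot f+\sum_{a\in\mathcal A}\beta_a\rho(a)\text{ is constant}\Big\}$$

*has dimension at most $n-\operatorname{rank}f$.*

*Proof.* Since $\Phi(a)=\rho(a)/a+\frac12$, the field in Lemma 6 is $\mathbb C(f,\rho(\mathcal A))$. It is generated by $n+|\mathcal A|-\dim\mathcal R$ elements. ∎

We write $[a]$ for the basis vector of $\mathbb R^{\mathcal A}$ belonging to $\pm a$, and set $[a]=0$ for constant $a$.

If $z:Y\to\mathbb R^d$ has rank $d$, then the neurons of $F_c(z)$ are nonconstant and distinct up to sign. To see this, apply Lemma 7 with $f=z$, so that $\mathcal R=0$, and induct on the layers. The expansions in layer $\ell+1$ have coefficient rows on $\rho(a^\ell)$, or on $z$ when $\ell=0$, that are nonzero and distinct up to sign by (G1). Earlier neurons have no such terms.

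## C Rigidity of shared codes

In this appendix, Assumption 1 holds and $m<n_*$.

**Lemma 8.** *Let $u:Y\to\mathbb R^m$ and $z:Y\to\mathbb R^d$ satisfy $G_c(u)=F_c(z)$, with $z$ of rank $d$. Then $z$ is an affine function of $u$ on $Y$.*

*Proof.* Apply Lemma 7 to $f=(u,z)$ and the nonconstant neurons of both networks. It gives $\dim\mathcal R\le m$.

For $1\le\ell\le L$, let $S_\ell$ be the set of true neurons in layer $\ell$ that equal, up to sign, a fitted neuron in a layer at most $\ell$. Let $T_\ell$ be the remaining true neurons of that layer. Let $T_0$ be the $d$ coordinates of $z$, and $S_{L+1}$ the $D$ outputs.

Each $i\in S_{\ell+1}$ has a true and a fitted expansion, and their difference lies in $\mathcal R$. The fitted expansion involves only $u$ and fitted layers at most $\ell$, so it has no coordinate in $T_k$ for $k\ge\ell$. The relation therefore equals row $i$ of $W_{\ell+1}$ on $T_\ell$, and vanishes on $T_k$ for $k>\ell$. These relations form a block triangular matrix, and (G1) gives

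$$m\ge\sum_{\ell=0}^L\min(|T_\ell|,|S_{\ell+1}|).$$

Suppose $|S_1|<d$, and take the largest $\ell$ with $|S_{\ell+1}|<|T_\ell|$. If $\ell=L$, that term equals $D$. Otherwise terms $\ell$ and $\ell+1$ sum to $|S_{\ell+1}|+|T_{\ell+1}|=n_{\ell+1}$. Both contradict $m<n_*$.

So at least $d$ of the functions $w_j\cdot z$ are affine in $u$. By (G1), so is $z$. ∎

The next result is the main step.

**Proposition 9.** *Let $u:Y\to\mathbb R^m$ and $z_0,z_1:Y\to\mathbb R^d$ satisfy $G_c(u)=F_c(z_c)$ for $c=0,1$, with $z_0$ and $z_1$ both of rank $d$. Then $z_1=\epsilon z_0+t$, where $(\epsilon,t)\in\{\pm1\}\times\mathbb R^d$ lies in a finite set depending only on the decoders. If both decoders are late-conditioned, then $z_1=z_0$.*

*Proof.* By Lemma 8, $z_0$ and $z_1$ are affine in $u$, so $u$ has rank at least $d$. Apply Lemma 7 to $f=u$ and the nonconstant neurons of all four networks. It gives

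$$\dim\mathcal R\le m-d.\tag{3}$$

Let $\mathbf a^\ell$ be the list of the $2n_\ell$ true neurons of layer $\ell$, from both conditions. For a fitted neuron $k$, let $h_{k,0}$ and $h_{k,1}$ be its pre-activations in the two conditions. For $0\le\ell\le L$ define

$$V_\ell=\operatorname{span}\{1,z_0,z_1,\rho(\mathbf a^1),\dots,\rho(\mathbf a^\ell)\},$$

$$\Delta_\ell=\operatorname{span}\{1,\ \rho(h_{k,1})-\rho(h_{k,0}):k\text{ in a layer at most }\ell\}.$$

The two fitted networks have the same weights and the same input. Subtracting their expansions gives

$$h_{k,1}-h_{k,0}\in\Delta_{\ell-1}\quad\text{for }k\text{ in a layer at most }\ell.\tag{4}$$

In the same way, the coordinates of $G_1(u)-G_0(u)$ lie in $\Delta_L$.

For $1\le\ell\le L$, define the space of constraints

$$\mathcal G_\ell=\{\alpha\in\mathbb R^{2n_\ell}:\ \alpha\cdot\rho(\mathbf a^\ell)\in\Delta_\ell+V_{\ell-1}\}.$$

Since $F_1(z_1)-F_0(z_0)=G_1(u)-G_0(u)$, the space $\mathcal G_L$ contains $(-v,v)$ for every row $v$ of $W_{L+1}$. Hence

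$$\dim\mathcal G_L\ge n_*.\tag{5}$$

*A graph for each layer.* Let $\Gamma_\ell$ have as vertices all neurons of the four networks, viewed as functions up to sign. Join $h_{k,0}$ to $h_{k,1}$ for every fitted neuron $k$ in a layer at most $\ell$. By (4), vertices $a,a'$ in the same component satisfy

$$a\pm a'\in\Delta_{\ell-1}\quad\text{for some choice of sign}.\tag{6}$$

Call a component *anchored* if it contains a constant or a true neuron from a layer below $\ell$, and *free* otherwise. Let $k_\ell$ be $2n_\ell$ minus the number of free components that contain an entry of $\mathbf a^\ell$.

*Constraints not explained by the graph use up relations.* For $0\le\ell\le L$, let $\mathcal R_\ell$ consist of the relations in $\mathcal R$ that lie in the span of

- the coordinate vectors belonging to $u$,
- the vectors $[a]$, for true neurons $a$ in layers at most $\ell$,
- the vectors $[h_{k,1}]-[h_{k,0}]$, for $k$ in layers at most $\ell$.

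These spaces increase with $\ell$. Put $\delta_\ell=\dim\mathcal R_\ell-\dim\mathcal R_{\ell-1}$, so that $\sum_{\ell=1}^L\delta_\ell\le m-d$ by (3).

Let $\Lambda_\ell$ be the linear map that sums the $\mathcal A$-coordinates of a vector over each free component of $\Gamma_\ell$. It kills the vectors of the first and third kinds above, and also $[a]$ for true neurons $a$ below layer $\ell$. In particular it kills $\mathcal R_{\ell-1}$.

Every $\alpha\in\mathcal G_\ell$ gives a relation in $\mathcal R_\ell$, because $z_0$ and $z_1$ are affine in $u$. The image of this relation under $\Lambda_\ell$ is $\Lambda_\ell(\sum_p\alpha_p[\mathbf a_p^\ell])$. As a linear function of $\alpha\in\mathbb R^{2n_\ell}$, this expression has a kernel of dimension $k_\ell$. Therefore

$$\delta_\ell\ge\dim\Lambda_\ell(\mathcal R_\ell)\ge\dim\mathcal G_\ell-k_\ell.\tag{7}$$

*The graph gives constraints one layer down.* Let $\ell\ge2$, and write $e_p$ for the standard basis of $\mathbb R^{2n_\ell}$. Choose one representative entry of $\mathbf a^\ell$ in each free component that contains any. To each of the other $k_\ell$ entries $p$, assign a vector $\beta$ as follows. If its component is anchored, take $\beta=e_p$. If its component has representative $p'$, take $\beta=e_p\pm e_{p'}$, with the sign from (6).

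These $k_\ell$ vectors are linearly independent. True neurons below layer $\ell$ lie in $V_{\ell-2}$, so (6) gives $\beta\cdot\mathbf a^\ell\in\Delta_{\ell-1}+V_{\ell-2}$ in both cases. Splitting $\beta=(\beta_0,\beta_1)$ by condition, the true expansions give

$$\beta\cdot\mathbf a^\ell\equiv(W_\ell^\top\beta_0,W_\ell^\top\beta_1)\cdot\rho(\mathbf a^{\ell-1})\pmod{V_{\ell-2}}.$$

So $(W_\ell^\top\beta_0,W_\ell^\top\beta_1)\in\mathcal G_{\ell-1}$, and (G2) yields

$$\dim\mathcal G_{\ell-1}\ge\min(k_\ell,n_*).\tag{8}$$

Downward induction using (5), (7) and (8) gives $k_\ell\ge n_*-(\delta_\ell+\dots+\delta_L)$. In particular,

$$k_1\ge n_*-(m-d)\ge d+1.$$

*The first layer.* The space $\Delta_0$ consists of the constants. By (6) and (G1), no entry of $\mathbf a^1$ lies in an anchored component of $\Gamma_1$, and no component contains two entries from the same condition. Thus $k_1$ components contain one entry from each condition. We obtain a set $J$ of $d+1$ indices, an injection $\pi$ and signs $\epsilon_j$ such that

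$$w_j\cdot z_0-\epsilon_j\,w_{\pi(j)}\cdot z_1\ \text{ is constant for }j\in J.$$

By (G1), there is a relation $\sum_J\lambda_jw_j=0$, unique up to scale, and all its coefficients are nonzero. Since $z_1$ has rank $d$, we also have $\sum_J\epsilon_j\lambda_jw_{\pi(j)}=0$. By (G3), $\pi$ is the identity. Uniqueness of the relation then makes all $\epsilon_j$ equal to one sign $\epsilon$. Hence $z_1=\epsilon z_0+t$ for a constant $t$.

For $j\in J$, follow a simple path in $\Gamma_1$ between the two copies of true neuron $j$. It shows that

$$w_j\cdot t+(b_{1,1})_j-\epsilon\,(b_{1,0})_j\tag{9}$$

is a signed sum of the bias differences of distinct fitted first-layer neurons. There are finitely many such sums, and $d$ of these equations determine $t$.

If both decoders are late-conditioned, (9) vanishes and $b_{1,0}=b_{1,1}$. For $\epsilon=-1$, the $d+1$ true neurons in $J$ would all vanish at $t/2$, contrary to (G4). So $\epsilon=1$ and $t=0$. ∎

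## D Proofs of the positive results

### D.1 From distributions to shared codes

Suppose that a model with $m<n_*$ fits the data. Both $F_c(z)$ and $G_c(u)$ lie in Lebesgue-null subsets of $\mathbb R^D$, since $d,m<D$. If $s_c\ne s_c'$, cancelling the smaller Gaussian factor from the characteristic functions would show that one of them has a density. So $s_c=s'_c$, and the two vectors have the same law. It follows that

$$z_c(u):=F_c^{-1}(G_c(u))$$

is defined $q_c$-almost everywhere and has law $r_c$ under $q_c$.

Fix two conditions, labelled $0$ and $1$. The real-analytic set

$$X=\{(u,z_0,z_1):G_0(u)=F_0(z_0),\ G_1(u)=F_1(z_1)\}$$

is a countable union of connected analytic submanifolds $Y$ (Bierstone & Milman, 1988). If the coordinate $z_c$ has rank below $d$ on $Y$, its image is null by Sard's theorem. The codes $u$ with $(u,z_0(u),z_1(u))\in Y$ then form a $q_c$-null set. Proposition 9 applies to every other $Y$.

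Let $q_0\wedge q_1$ be the largest measure dominated by both $q_0$ and $q_1$. We have shown that there is a finite set $\mathcal S$ of maps $z\mapsto\pm z+t$ such that

$$z_1(u)\in\{S(z_0(u)):S\in\mathcal S\}\quad\text{for }(q_0\wedge q_1)\text{-almost every }u.\tag{10}$$

For late-conditioned decoders, $\mathcal S$ contains only the identity.

### D.2 Proof of Theorem 2

It suffices to prove that $z_1(u)=z_0(u)$ for $q$-almost every $u$, where $0$ is the reference condition and $1$ is any other. Then $(G_c(u))_c$ and $(F_c(z))_c$ have the same joint law.

*Case (a).* This is (10).

*Case (b).* Here $z_0(e(z,\xi))=z$. For $S\in\mathcal S$, the set

$$C_S=\{(z,\xi):z\in O,\ G_1(e(z,\xi))=F_1(Sz)\}$$

is closed in the domain of $e$. By (10), the union of these finitely many sets is dense, so it is the whole domain.

Since $F_1$ is injective, $C_S$ and $C_{S'}$ can meet only where $Sz=S'z$. For $S\ne S'$ this happens for at most one $z$. Removing these finitely many values of $z$ leaves the domain connected, because $d\ge2$. Hence a single $C_S$ is the whole domain, and this $S$ preserves $r$.

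No probability law is invariant under a nonzero translation, so either $S$ is the identity or $Sz=t-z$. In the second case $r$ has a centre of symmetry. Moreover, $\sigma$ is Lipschitz, so $F_0$ is Lipschitz and both $G_1-G_0$ and $F_1-F_0$ are bounded. The identity $F_1(t-z)-F_0(z)=G_1(u)-G_0(u)$ then shows that $F_0(-z)-F_0(z)$ is bounded on $O$. This contradicts (b).

*Case (c).* Take a piece $Y$ of positive mass. As $q$ has a density, $u$ has rank $m$ on $Y$, so its image contains an open set. By Lemma 8 and Proposition 9, there are a surjective matrix $B$ and a vector $\beta$ with

$$G_0(u)=F_0(Bu+\beta),\qquad G_1(u)=F_1\big(\epsilon(Bu+\beta)+t\big)$$

on that open set. By analyticity, these identities hold on all of $\mathbb R^m$.

On $\mathbb R^m$, Lemma 7 with $f=u$ allows no relations, so we may compare the coefficients of $u$ in the expansions. Let $\Pi$ and $\Pi'$ be the products of the true and the fitted weight matrices. We get $\Pi'=\Pi B=\epsilon\Pi B$, and $\Pi B\ne0$ by (G1). So $\epsilon=1$ and $z_1(u)=z_0(u)+t$ everywhere. Both $z_0(u)$ and $z_1(u)$ have law $r$, so $t=0$. ∎

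### D.3 Proof of Theorem 4

Let $\phi_c$ be the density of $q_c$ with respect to $\bar q=\sum_cq_c$. By (10), $z_c(u)=z_{c'}(u)$ for $\bar q$-almost every $u$ with $\phi_c(u)\phi_{c'}(u)>0$. Define $\psi(u)=z_c(u)$ for the first $c$ with $\phi_c(u)>0$. Then $\psi=z_c$ holds $q_c$-almost everywhere for every $c$, which proves the first assertion.

The map $\psi$ sends $q_c$ to $r_c$ and $q_{\neg c}$ to $r_{\neg c}$. The data processing inequality therefore gives $\mathcal M(q)\ge\mathcal M(r)$. If $q_c\ll q_{c'}$, then $G_{c'}(u)=F_{c'}(\psi(u))$ also holds $q_c$-almost everywhere, so the model reproduces (1). ∎

### D.4 Proof of Corollary 5

The laws of $(u,z)$ are tight. So every subsequence has a further subsequence along which the parameters converge and, in each condition $c$, the law of $(u,z)$ converges weakly to some $\nu_c$. The decoders then converge locally uniformly to a late-conditioned decoder $G$.

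Under $\nu_c$ we have $z\sim r_c$ and $G_c(u)=F_c(z)$ almost surely. Thus $G$, with the $u$-marginals $q_c$ of the $\nu_c$, fits the data. Lower semicontinuity of the KL divergence gives $\mathcal M(q)<\infty$, so $q_0$ and $q_1$ are equivalent.

By Theorem 4 and injectivity, $\nu_c$-almost surely $z=\psi(u)$ and $G_{1-c}(u)=F_{1-c}(z)$. The prediction error therefore tends to zero in distribution along the further subsequence. Hence it tends to zero in probability along the whole sequence. ∎

## E Proof of Proposition 3

We use two devices.

*A gate.* The function $\kappa(v)=\sigma(v+1)-\sigma(v-1)-1$ satisfies $\kappa(0)=0$, $\kappa'(0)>0$ and $\kappa(1)>0$. Given a bounded interval, $\lambda\kappa$ has a continuous right inverse on it for large $\lambda$. For $c\in\{0,1\}$,

$$c\,\kappa(v)=\sigma(v+c)-\sigma(v-c)-c,$$

so one hidden layer with shared weights computes $c\,\kappa(v)$. Values can be passed through other layers using $\sigma(v)-\sigma(-v)=v$.

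*A twist.* Take any smooth chart in which $r$ has a smooth positive density $\tilde r$, and a nonzero bump function $\chi$ supported in it. The flow of $(\partial_2\chi,-\partial_1\chi,0,\dots,0)/\tilde r$ preserves $r$. It gives a compactly supported diffeomorphism $S\ne\mathrm{id}$ that changes only two chart coordinates.

In settings 1 to 3, we construct a code $u=e(z)$ with $G_0(u)=F_0(z)$ and $G_1(u)=F_1(Sz)$. Using its law in both conditions gives an aligned model that fits the data. Its counterfactuals are incorrect, because the $F_c$ are injective and convolution with a Gaussian is injective on laws.

1. Let $y_c(z)\in\mathbb R^{n_*}$ be the output of a narrowest true layer. The map $y_1$ is injective and analytic, so it has rank $d$ on a dense open set. Use $d$ of its coordinates as the chart for the twist. Then $y_1(Sz)-y_1(z)$ is continuous and bounded, and $d-2$ of its coordinates vanish. Write the other $n_*-d+2$ coordinates as $\lambda\kappa(v)$, with $v$ continuous in $z$, and take $u=(z,v)$. The fitted decoder runs $F_c$ on $z$ and adds $c\lambda\kappa(v)$ to those coordinates of $y_c$. The gate sits in the same hidden layer as $y_c$, or in layer $L$ if $y_c$ is the output.

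2. Twist in the standard chart, and write the two nonzero coordinates of $Sz-z$ as $\lambda\kappa(v)$. Take $u=(z,v)$. The extra layer adds $c\lambda\kappa(v)$ to those coordinates of $z$, and the remaining layers apply $F_c$.

3. With the same twist, let $u$ consist of $z$ and the two changed coordinates of $Sz$. Both $z$ and $Sz$ are linear in $u$, so separate first-layer weights can select either one.

4. Choose disjoint balls $U$ and $U+t$ on which $r$ is bounded below. Exchanging equal small uniform masses between them gives a random label $i\in\{-1,0,1\}$, not almost surely zero, with $z+it\sim r$. The code consists of the three indicators $v_j=\mathbf 1\{i=j\}$ and the three blocks $z^{(j)}=v_jz$. Put

$$G_c(u)=\sum_{j=-1}^1\Big(F_c(z^{(j)}+cjt)-(1-v_j)F_c(cjt)\Big).$$

The first terms are shared decoders. The subtracted terms are affine in $c$, $v_j$ and $cv_j$, and the gate computes $cv_j$ as $c\,\kappa(v_j)/\kappa(1)$ on these codes. So a shared decoder realises this formula. It gives $G_0(u)=F_0(z)$ and $G_1(u)=F_1(z+it)$, which fits both marginals and has incorrect counterfactuals. ∎
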